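# Distill Within Budget: Near-Optimal State-Space Models for Worst-Case Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long convolutions are often distilled into small state-space models so that they can be run recurrently. The resulting error on a worst-case input is the $H_\infty$ distance between the two systems. Minimizing it over models with $k$ states is a long-standing open problem, and the best approximation ratio we know of for an efficient method is $k+1$. We prove that an absolute constant is achievable in polynomial time, with no additional states, for every stable system with one input or one output. We also prove that exact minimization is NP-hard, already for scalar systems. The main tool is a version of Nehari's theorem with prescribed poles: the best stable approximation of an antistable rational function can be matched, up to a constant, using only its own reflected poles. As a consequence, state-space models can be learned properly and agnostically in the $H_\infty$ norm without conditioning assumptions.

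## 1 INTRODUCTION

Long convolutions and linear recurrences are two forms of the same sequence layer (Gu et al., 2022). A filter of length $L$ must store $L$ inputs to produce each output, whereas a recurrence with $k$ states stores $k$ numbers. Trained filters are therefore distilled into small recurrences for inference (Massaroli et al., 2023). A small error on white noise does not ensure a small error on other inputs, because a narrow resonance can have little energy and a large gain. The $H_\infty$ norm controls the error for every input and every sequence length.

The standard methods for this norm are balanced truncation and Hankel-norm approximation (Adamjan et al., 1971; Enns, 1984; Glover, 1984). Their error bounds involve the sum of all discarded Hankel singular values, while the corresponding lower bound is only the largest discarded value. The resulting approximation ratio grows with the order of the original system. Computing the optimal model, or the optimal error, is listed as an open problem by Antoulas and Astolfi (2004).

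The strongest guarantee we know of is due to Megretski (2006) and Sou et al. (2008). They solve a quasi-convex relaxation, keep the $k$ stable poles of its solution, and refit the numerator. The error is at most $k+1$ times the optimum. This leaves two questions: whether the loss must grow with $k$, and whether any loss is necessary.

We answer both. The same relaxation is tight up to an absolute constant, and exact minimization is NP-hard.

The obstacle in the first result is that the relaxed solution has $k$ stable poles and $k$ unstable mirror images. Classical theory replaces the unstable part by a stable one at little cost in error, but it introduces new poles and doubles the state dimension. Discarding the unstable part preserves the dimension but can multiply the error by order $k$. We show that the poles already present are enough to build the replacement.

Our results are **(i)** a Nehari theorem with prescribed poles and an absolute constant, **(ii)** a polynomial-time constant-factor approximation with $k$ states, **(iii)** NP-hardness of the exact problem, and **(iv)** a proper agnostic learning guarantee.

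**Related work.** The relaxation and the refitting step belong to Megretski (2006) and Sou et al. (2008), and Sootla (2013) develops semidefinite variants. Our contribution to that algorithm is its analysis. Shah et al. (2025) and Galanti et al. (2026) give provable distillation for predictors built from spectral filters, and Kapralov et al. (2025) give structured approximations of positive semidefinite Hankel matrices. We compete with the best model of the same size for an arbitrary filter. Proper learning of linear systems has been analyzed under conditions on the characteristic polynomial or on the conditioning of the system (Hardt et al., 2018; Oymak and Ozay, 2019; Bakshi et al., 2023). Tu et al. (2017) learn in the $H_\infty$ norm but return a long filter. Our proof uses the method of subharmonic minorants, as in Pichorides (1972), and one of its two estimates adapts Wolff's argument for the corona theorem (Garnett, 2007, Chapter VIII).

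## 2 DISTILLATION AS UNIFORM RATIONAL APPROXIMATION

This section states the problem and identifies the part of the relaxed solution that must be removed.

Write $\mathbb D$ for the open unit disk, $\mathbb T$ for its boundary, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for its supremum on $\mathbb T$. The space $H^\infty$ consists of the bounded analytic functions from $\mathbb D$ to $\mathbb C^m$. All distances use $\|\cdot\|_\infty$.

The teacher maps a scalar input to $y_t=\sum_{\ell\ge0}h_\ell x_{t-\ell}$, where $h_\ell\in\mathbb R^m$ and $\sum_\ell|h_\ell|<\infty$. Its transfer function is $f(z)=\sum_\ell h_\ell z^\ell$. A student with $k\ge1$ states is
$$
s_{t+1}=As_t+Bx_t,\qquad \widehat y_t=Cs_t+Dx_t,
$$
where all matrices are real and $A\in\mathbb R^{k\times k}$ has spectral radius below one.

Call a real polynomial $q$ *stable* if it has degree at most $k$ and no zeros in $\overline{\mathbb D}$. The transfer functions of students are exactly
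$$
\mathcal R_k=\{p/q:\ p\in\mathbb R^m[z],\ \deg p\le k,\ q\text{ stable}\},
$$
and the companion form recovers a recurrence from $p/q$. For a student $r$ started at rest, Parseval's identity gives
$$
\sup_{x\ne0}\frac{\|y-\widehat y\|_{\ell_2}}{\|x\|_{\ell_2}}=\|f-r\|_\infty .
$$
The optimal error is $E_k(f)=\inf_{r\in\mathcal R_k}\|f-r\|_\infty$. Transposition reduces systems with one output to this setting, and the Cayley transform does the same for continuous time.

A pair $(a,b)$ is *admissible* if both are Laurent polynomials with exponents in $[-k,k]$, with coefficients in $\mathbb R$ and $\mathbb R^m$ respectively, and $a>0$ on $\mathbb T$. The relaxation of Megretski (2006) and Sou et al. (2008) is
$$
\gamma_k(f)=\inf_{(a,b)\text{ admissible}}\|f-b/a\|_\infty. \tag{1}
$$
For fixed $\gamma$, the constraint $|fa-b|\le\gamma a$ is convex in $(a,b)$. For a polynomial of degree at most $k$, write $q^*(z)=z^k\overline{q(1/\bar z)}$.

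**Lemma 1 (Splitting a relaxed solution).** *We have $\gamma_k(f)\le E_k(f)$. For every admissible $(a,b)$, there is a stable $q$ such that, on $\mathbb T$,*
$$
a=|q|^2,\qquad \frac ba=\frac pq+v,\qquad v=\frac{p_-}{q^*},
$$
*with $\deg p\le k$ and $\deg p_-<k$. Moreover, $\operatorname{dist}(v,H^\infty)\le\|f-b/a\|_\infty$.*

Thus the unstable part $v$ is close to some stable function. The closest one, its Nehari extension, can be chosen rational of degree at most $k$ (Nehari, 1957; Glover, 1984). Substituting it for $v$ gives $E_{2k}(f)\le2\gamma_k(f)$. To stay within $k$ states, we need a substitute whose denominator is $q$.

## 3 REMOVING THE UNSTABLE PART WITHOUT NEW STATES

Fix a stable $q$, and let
$$
\mathcal K_q=\{p/q:\ p\in\mathbb C^m[z],\ \deg p\le k\},\qquad \Theta=q^*/q .
$$
The function $\Theta$ is a Blaschke product of degree $k$, so $|\Theta|=1$ on $\mathbb T$ and $|\Theta|<1$ in $\mathbb D$.

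**Theorem 2 (Nehari approximation with prescribed poles).** *For every $v=p_-/q^*$ with $p_-\in\mathbb C^m[z]$ and $\deg p_-<k$,*
$$
\operatorname{dist}(v,\mathcal K_q)\le400\sqrt2\,\operatorname{dist}(v,H^\infty).
$$

The constant does not depend on $k$, $m$, or the poles, which may be repeated or arbitrarily close to $\mathbb T$. When $q=1$, the claim follows from de la Vallée Poussin summation, which tapers the Fourier coefficients over a block of $k$ frequencies. For general $q$, the poles can occupy many scales and convolution does not preserve $\mathcal K_q$. We therefore work with the dual problem.

### 3.1 The Dual Certificate

Let $\langle u\rangle_\rho$ denote the mean of $u$ on $|z|=\rho$, and let $x\cdot y=\sum_ix_iy_i$.

**Lemma 3 (Structure of an annihilating measure).** *Let $\mu$ be a $\mathbb C^m$-valued measure on $\mathbb T$ of total variation at most one, with $\int w\cdot d\mu=0$ for all $w\in\mathcal K_q$. Define*
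$$
\alpha(z)=\int\frac{d\mu(\zeta)}{1-z\bar\zeta},\qquad
\beta(z)=\int\frac{\overline{\Theta(\zeta)}\,d\bar\mu(\zeta)}{1-z\bar\zeta},
$$
*and set $X=(\alpha,\beta)$ and $Y=(\Theta\beta,\Theta\alpha)$. Then $X(0)=0$, $|Y|=|\Theta||X|$, and $\langle|X+\bar Y|\rangle_\rho\le\sqrt2$ for all $\rho<1$.*

The lemma bounds the mean of $|X+\bar Y|$. It gives no uniform bound on the mean of $|X|$, because the two terms can cancel near $\mathbb T$. Such cancellation is limited wherever $|\Theta|$ is bounded away from one.

### 3.2 A Subharmonic Function

The next result turns this observation into a global estimate.

**Proposition 4 (Subharmonic minorant).** *Let $\Theta:\mathbb D\to\mathbb D$, $X,Y:\mathbb D\to\mathbb C^{2m}$, and $G:\mathbb D\to\mathbb C$ be analytic, with $|Y|=|\Theta||X|$ and $|G|\le|X|$. Put $\psi=1-|\Theta|^2$ and $\Phi=\bar\Theta(1+\psi+\cdots+\psi^4)$. Then*
$$
U=400\,\big|e^{-\psi/4}X+e^{\psi/4}\bar Y\big|+\tfrac52\psi^4|G|-\operatorname{Re}(G\Phi) \tag{2}
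$$
*is subharmonic in $\mathbb D$.*

Near $\mathbb T$, the weight $\psi$ vanishes and $U$ approaches $400|X+\bar Y|-\operatorname{Re}(G/\Theta)$. For a suitable $G$, the mean of $G/\Theta$ is the ratio of distances that Theorem 2 bounds. The theorem then follows from $0=U(0)\le\langle U\rangle_\rho$. Appendix C gives the proofs.

## 4 THE COMPLEXITY OF DISTILLATION

### 4.1 A Constant-Factor Approximation

Theorem 2 shows that refitting the numerator recovers almost everything lost by dropping the unstable poles.

**Theorem 5 (Relaxation gap).** *For every admissible $(a,b)$, with $q$ as in Lemma 1,*
$$
\min_{p\in\mathbb R^m[z],\ \deg p\le k}\|f-p/q\|_\infty\le567\,\|f-b/a\|_\infty .
$$
*In particular, $\gamma_k(f)\le E_k(f)\le567\,\gamma_k(f)$.*

The algorithm has three steps: solve (1), factor $a=|q|^2$, and minimize the error over the numerator. For the running time, the teacher is a rational function with rational coefficients and no poles in $\overline{\mathbb D}$. This includes finite filters and large state-space models. It is supplied with a bound $M\ge\max\{1,\|f\|_\infty,\|f'\|_\infty\}$. For a finite filter, any $M\ge1+\sum_\ell(1+\ell)|h_\ell|$ suffices.

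**Theorem 6 (Polynomial-time distillation).** *Given $f$, $M$, $k$, and $0<\eta<1$, one can compute $\widehat r\in\mathcal R_k$ with*
$$
\|f-\widehat r\|_\infty\le567\,E_k(f)+\eta
$$
*using a number of bit operations polynomial in the input length, $k$, and $\log(M/\eta)$.*

The comparison class contains every stable model with $k$ states. No stability margin, pole separation, or gap between Hankel singular values is assumed.

### 4.2 Hardness of Exact Minimization

**Theorem 7 (Exact distillation is NP-hard).** *Already for $m=1$, it is NP-hard to compute $E_k(f)$ to an additive accuracy $\eta$ given in binary. Unless $\mathrm P=\mathrm{NP}$, the factor $567$ in Theorem 6 cannot be replaced by $1$.*

The reduction is from Partition. Narrow resonances in the teacher act as linear inequalities on the values of the student. Six such inequalities force one pole of the student to choose between two residues, and a distant pair of inequalities tests whether the chosen residues balance. Appendix E gives the construction.

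## 5 LEARNING FROM DATA AND SCOPE

Because Theorem 6 applies to an arbitrary filter, it can be run on a noisy estimate.

**Corollary 8 (Proper agnostic learning).** *Let $\widehat f$ be a polynomial estimate of $f$, and let $\widehat r\in\mathcal R_k$ be the output of Theorem 6 on $\widehat f$. Then*
$$
\|f-\widehat r\|_\infty\le567\,E_k(f)+568\,\|f-\widehat f\|_\infty+\eta .
$$
*Suppose in particular that $m=1$ and that $\widehat f$ averages $n$ observations of $(h_0,\ldots,h_{L-1})$ with independent $N(0,\sigma^2)$ errors. With probability at least $1-\delta$,*
$$
\|f-\widehat f\|_\infty\le\sum_{\ell\ge L}|h_\ell|+4\sigma\sqrt{\frac{L\log(28L/\delta)}{n}} .
$$

The second bound is the standard rate for estimating a finite filter; see Tu et al. (2017) for related results. The first shows that any such estimate can be converted into a $k$-state model at a constant cost, even when the teacher has infinite order.

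Three limitations remain. The constant has not been optimized, so for small $k$ the earlier bound $k+1$ on the same algorithm is better. The hard instances have exponentially small gaps and poles exponentially close to $\mathbb T$, so they do not exclude an approximation scheme. Finally, with several inputs and several outputs, the degree of a common denominator no longer equals the state dimension, and our guarantee does not cover that case.

## 6 CONCLUSION

We have determined whether worst-case distillation can be solved exactly, and whether it can be solved within a constant, for systems with one input or one output. Exact minimization is NP-hard. A constant factor is achievable in polynomial time with no additional states, because the reflected poles of an antistable function suffice for near-optimal stable approximation. The same guarantee makes learning in the $H_\infty$ norm proper and agnostic. The best achievable constant and the general multivariable case remain open.

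---

# Supplementary Materials

## A GUIDE AND NOTATION

- Appendix B proves the splitting lemma.
- Appendix C proves the Nehari theorem with prescribed poles.
- Appendix D derives the approximation, running-time, and learning guarantees.
- Appendix E proves NP-hardness and can be read independently.

We write $\partial$ and $\bar\partial$ for the Wirtinger derivatives, so the Laplacian is $\Delta=4\partial\bar\partial$. We use two standard facts. The norm of a vector-valued harmonic function is subharmonic. A continuous function that is subharmonic outside a discrete set is subharmonic everywhere.

## B SPLITTING THE RELAXED SOLUTION

*Proof of Lemma 1.* If $p/q\in\mathcal R_k$, then $(|q|^2,p\bar q)$ is admissible and has the same ratio on $\mathbb T$. Hence $\gamma_k(f)\le E_k(f)$.

Let $(a,b)$ be admissible. The Fejér–Riesz theorem gives a stable $q$ with $a=|q|^2=z^{-k}qq^*$ on $\mathbb T$. The polynomial $q^*$ has degree exactly $k$ and all its zeros lie in $\mathbb D$, so it is coprime to $q$. Choose $p_-$ of degree below $k$ with $p_-q\equiv z^kb\pmod{q^*}$, coordinate by coordinate. Then $p=(z^kb-p_-q)/q^*$ is a polynomial of degree at most $k$, and
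$$
\frac ba=\frac{z^kb}{qq^*}=\frac pq+\frac{p_-}{q^*}.
$$
Finally, $f-p/q\in H^\infty$ and $\|v-(f-p/q)\|_\infty=\|f-b/a\|_\infty$. $\square$

## C NEHARI APPROXIMATION WITH PRESCRIBED POLES

### C.1 Annihilating measures

*Proof of Lemma 3.* Each coordinate of $\mu$ annihilates every scalar function $p/q$ with $\deg p\le k$. Put $\mu^\#=\bar\Theta\bar\mu$. On $\mathbb T$ we have $\Theta\,\overline{p/q}=p^*/q$, so $\mu^\#$ annihilates the same functions. Also $(\mu^\#)^\#=\mu$. Taking $p=q$ shows that both measures have integral zero, so $X(0)=0$.

Fix $z\in\mathbb D$. The function
$$
\zeta\mapsto\frac{1-\overline{\Theta(z)}\Theta(\zeta)}{1-\bar z\zeta}
=\frac{q(\zeta)-\overline{\Theta(z)}\,q^*(\zeta)}{(1-\bar z\zeta)\,q(\zeta)}
$$
has the form $p/q$ with $\deg p\le k$. This is immediate for $z=0$, and otherwise the numerator vanishes at $\zeta=1/\bar z$. Integrating against $\mu$ gives
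$$
\int\frac{d\mu(\zeta)}{1-\bar z\zeta}=\overline{\Theta(z)\beta(z)} .
$$
The Poisson kernel equals $(1-z\bar\zeta)^{-1}+(1-\bar z\zeta)^{-1}-1$. The Poisson integral of $\mu$ is therefore $\alpha+\overline{\Theta\beta}$. By symmetry, that of $\mu^\#$ is $\beta+\overline{\Theta\alpha}$.

Thus $X+\bar Y$ is the Poisson integral of $(\mu,\mu^\#)$, whose total variation is at most $\sqrt2$. This proves the bound on the means. The identity $|Y|=|\Theta||X|$ follows from the definitions. $\square$

### C.2 Subharmonicity

The first term of (2) has a positive Laplacian. We show that it compensates for the other two.

*Proof of Proposition 4.* The claim is trivial if $X\equiv0$. Otherwise $U$ is continuous, so it suffices to prove $\Delta U\ge0$ away from the isolated zeros of $X$ and, when $G\not\equiv0$, of $G$. If $G\equiv0$, only Step 1 is needed.

*Step 1: the positive term.* Define
$$
\Psi(z,t)=\big|e^tX(z)+e^{-t}\overline{Y(z)}\big|,\qquad \varphi=-\psi/4,\qquad W(z)=\Psi(z,\varphi(z)).
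$$
Then $\Delta\varphi=|\Theta'|^2$. Since $|Y|^2=(1-\psi)|X|^2$,
$$
\begin{aligned}
e^{2\varphi}|X|^2-e^{-2\varphi}|Y|^2
&=\{\psi\sinh(\psi/2)+\psi\cosh(\psi/2)-2\sinh(\psi/2)\}|X|^2\\
&\ge\tfrac12\psi^2|X|^2,
\end{aligned} \tag{3}
$$
where we used $\tanh u\le u\le\sinh u$ for $u\ge0$. In particular, $e^{-\varphi}|Y|<e^\varphi|X|\le|X|$, so $0<W\le2|X|$ and $\Psi$ is smooth near $(z,\varphi(z))$.

The cross term in $\Psi^2$ does not depend on $t$. Hence (3) gives
$$
\partial_t\Psi(z,\varphi(z))=\frac{e^{2\varphi}|X|^2-e^{-2\varphi}|Y|^2}{W}\ge\tfrac14\psi^2|X| .
$$

Fix $z_0$, and let $\varphi_0$ be the first-order Taylor polynomial of $\varphi$ at $z_0$. Write $\varphi_0=\operatorname{Re}F$ with $F$ affine and analytic. Multiplication by $e^{i\operatorname{Im}F}$ preserves norms, so
$$
W_0(z):=\Psi(z,\varphi_0(z))=\big|e^FX+\overline{e^{-F}Y}\big| .
$$
This is the norm of a harmonic function, so $\Delta W_0(z_0)\ge0$. The functions $\varphi$ and $\varphi_0$ have the same value and gradient at $z_0$. The chain rule therefore gives $\Delta W=\Delta W_0+\partial_t\Psi\,\Delta\varphi$ at $z_0$. Since $z_0$ was arbitrary,
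$$
\Delta W\ge\tfrac14\psi^2|X||\Theta'|^2 . \tag{4}
$$

*Step 2: the remaining terms.* Put $V=\psi^4|G|$ and $\xi=\psi G'/G-8\bar\Theta\Theta'$. We have
$$
\Delta\log V=4\Delta\log\psi=-16|\Theta'|^2/\psi^2,\qquad 2\partial\log V=\xi/\psi .
$$
The identity $\Delta V=V(\Delta\log V+|2\partial\log V|^2)$ yields
$$
\Delta V=\psi^2|G|\,(|\xi|^2-16|\Theta'|^2).
$$
Next, $\Theta\Phi=1-\psi^5$, which gives $\bar\partial\Phi=5\psi^4\overline{\Theta'}$. Hence
$$
\Delta(G\Phi)=20\,\overline{\Theta'}\,\partial(\psi^4G)=20\,\psi^3G\,\overline{\Theta'}\,(\xi+4\bar\Theta\Theta').
$$
Combining these formulas and minimizing over $|\xi|$, we obtain
$$
\begin{aligned}
\Delta\{\tfrac52V-\operatorname{Re}(G\Phi)\}
&\ge\psi^2|G|\big\{\tfrac52|\xi|^2-20\psi|\xi||\Theta'|-(40+80\psi|\Theta|)|\Theta'|^2\big\}\\
&\ge-40\,(1+\psi^2+2\psi|\Theta|)\,\psi^2|G||\Theta'|^2 .
\end{aligned}
$$
Now $2|\Theta|\le\frac12+2|\Theta|^2=\frac52-2\psi$. For $0\le\psi\le1$, it follows that $\psi^2+2\psi|\Theta|\le\frac52\psi-\psi^2\le\frac32$. Therefore
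$$
\Delta\{\tfrac52V-\operatorname{Re}(G\Phi)\}\ge-100\,\psi^2|G||\Theta'|^2 . \tag{5}
$$
Adding $400$ times (4) to (5) and using $|G|\le|X|$ proves $\Delta U\ge0$. $\square$

### C.3 Proof of the approximation theorem

*Proof of Theorem 2.* We may assume $v\ne0$, so that $v\notin H^\infty$. By the Hahn–Banach and Riesz representation theorems, there is a measure $\mu$ as in Lemma 3 with
$$
\int v\cdot d\mu=\operatorname{dist}(v,\mathcal K_q).
$$
Fix any $h\in H^\infty$ and set $d=\|v-h\|_\infty>0$. The function $\Theta(v-h)=p_-/q-\Theta h$ belongs to $H^\infty$ and has norm $d$. Consequently,
$$
G=d^{-1}\,\Theta(v-h)\cdot\alpha
$$
is analytic in $\mathbb D$ and satisfies $|G|\le|\alpha|\le|X|$.

Let $\rho<1$ exceed the moduli of all zeros of $q^*$. For $|z|\ge\rho$, we have a uniformly convergent expansion $v=\sum_{j\ge1}v_jz^{-j}$. The $j$th Taylor coefficient of $\alpha$ is $\int\bar\zeta^{\,j}d\mu$, so $\langle v\cdot\alpha\rangle_\rho=\int v\cdot d\mu$. Also $\langle h\cdot\alpha\rangle_\rho=h(0)\cdot\alpha(0)=0$. Thus
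$$
\langle G/\Theta\rangle_\rho=d^{-1}\operatorname{dist}(v,\mathcal K_q). \tag{6}
$$

Apply Proposition 4. Since $X(0)=0$, we have $U(0)=0$ and hence $\langle U\rangle_\rho\ge0$. Where $|\Theta|\ge1/2$, the identity $\Phi=(1-\psi^5)/\Theta$ gives
$$
U=400|X+\bar Y|-\operatorname{Re}(G/\Theta)+O(\psi|X|).
$$
Keep $q$ fixed and let $\rho\uparrow1$. Since $\Theta$ is analytic across $\mathbb T$, we have $\psi=O(1-\rho)$ on $|z|=\rho$. Moreover,
$$
\langle|X|\rangle_\rho\le\sqrt2\,\big\langle|1-z|^{-1}\big\rangle_\rho=O\Big(\log\frac1{1-\rho}\Big).
$$
The mean of the remainder therefore tends to zero. Lemma 3 and (6) now give $\operatorname{dist}(v,\mathcal K_q)\le400\sqrt2\,d$. Take the infimum over $h$. $\square$

## D DISTILLATION AND LEARNING GUARANTEES

### D.1 The relaxation gap

*Proof of Theorem 5.* Put $\gamma=\|f-b/a\|_\infty$, and write $b/a=p/q+v$ as in Lemma 1. Theorem 2 supplies $w\in\mathcal K_q$ with $\|v-w\|_\infty\le400\sqrt2\,\gamma$. Then $p/q+w\in\mathcal K_q$ and
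$$
\|f-p/q-w\|_\infty\le(1+400\sqrt2)\gamma\le567\gamma .
$$
Because $f$ and $q$ have real coefficients, conjugating the coefficients of the numerator leaves the error unchanged. By convexity, taking their real parts does not increase it. $\square$

### D.2 Bit complexity

We use three standard polynomial-time procedures.

- Given a separation oracle for a convex set inside a ball of radius $R_1$, the ellipsoid method finds a point of the set whenever it contains a ball of radius $R_0$. Its cost is polynomial in the dimension, the oracle cost, and the bit lengths of $R_0$ and $R_1$ (Grötschel et al., 1988).
- Real root isolation decides whether a univariate polynomial with rational coefficients is nonnegative on $\mathbb R$, and otherwise finds a rational point where it is negative (Basu et al., 2006).
- The complex roots of such a polynomial can be approximated in time polynomial in its length and the requested number of bits (Pan, 2002).

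*Proof of Theorem 6.* Divide $f$ by $M$, so that $\|f\|_\infty,\|f'\|_\infty\le1$ and $E:=E_k(f)\le1$. Set $\varepsilon=\eta/(3000M)$ and $\tau=\varepsilon^{2k}$. Below, "poly" means polynomial in the quantities listed in the theorem.

*Step 1: a well-conditioned comparator.* Choose $r^\circ\in\mathcal R_k$ with error at most $E+\varepsilon$. By the maximum principle and $\|f'\|_\infty\le1$, the dilation $r^\circ((1-\varepsilon)z)$ has error at most $E+2\varepsilon$. Write it as $p_0/q_0$, where
$$
q_0(z)=\prod_{j=1}^k(1-\lambda_jz),\qquad |\lambda_j|\le1-\varepsilon .
$$
Then $\tau\le|q_0|^2\le4^k$ on $\mathbb T$.

*Step 2: solving the relaxation.* For rational $\gamma\in[0,2]$, consider the convex set of admissible pairs satisfying
$$
\tau/2\le a\le4^k+1,\qquad |fa-b|\le\gamma a\qquad\text{on }\mathbb T. \tag{7}
$$
Parametrize $a$ by its $k+1$ cosine coefficients. All coefficients of pairs in this set are $O(4^k)$. If $\gamma\ge E+3\varepsilon$, the set contains every pair whose entries are within $\varepsilon\tau/4$ of $(|q_0|^2,p_0\bar q_0)$ in supremum norm. It therefore contains a ball of radius $2^{-\mathrm{poly}}$.

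To separate, substitute $z=(i-x)/(i+x)$. The bounds on $a$ and the inequality $|fa-b|^2\le\gamma^2a^2$ become nonnegativity conditions for polynomials in $x$ with rational coefficients. Test the bounds on $a$ first. If a condition fails, root isolation finds a rational $x$ where it fails. At that point the constraint is either linear or the convex constraint $|fa-b|^2/a-\gamma^2a\le0$. Its gradient gives a rational separating hyperplane.

The ellipsoid method thus succeeds whenever $\gamma\ge E+3\varepsilon$. Bisection returns a pair satisfying (7) with $\gamma\le E+4\varepsilon$.

*Step 3: factoring and refitting.* Since $a\ge\tau/2$ on $\mathbb T$ and its coefficients are $O(4^k)$, the zeros of $z^ka$ are at distance at least $2^{-\mathrm{poly}}$ from $\mathbb T$. Its $k$ zeros in $\mathbb D$ determine the stable factor $q$, which we rescale so that $q(0)=1$. Approximating these zeros gives a polynomial $\widetilde q$ with rational coefficients, degree at most $k$, and $|\widetilde q-q|\le\varepsilon|q|$ on $\mathbb T$. By Rouché's theorem, $\widetilde q$ is stable.

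The best numerator $p$ for $q$ has error at most $\|f\|_\infty$, so $\|p/q\|_\infty\le2$. Replacing $q$ by $\widetilde q$ therefore adds at most $3\varepsilon$ to the error. A second ellipsoid search, with the convex constraints $|f-p/\widetilde q|^2\le\gamma^2$, finds a numerator within $\varepsilon$ of optimal for $\widetilde q$. Separation is as above, and the required ball exists because $|\widetilde q|\ge2^{-\mathrm{poly}}$ on $\mathbb T$.

By Theorem 5, the final error is at most $567(E+4\varepsilon)+4\varepsilon\le567E+\eta/M$. Multiply by $M$. $\square$

### D.3 Learning

*Proof of Corollary 8.* The triangle inequality gives $E_k(\widehat f)\le E_k(f)+\|f-\widehat f\|_\infty$. Theorem 6 and a second use of the triangle inequality prove the first claim.

For the second, truncation contributes at most $\sum_{\ell\ge L}|h_\ell|$. The remaining error is a polynomial $e$ of degree below $L$ with independent $N(0,\sigma^2/n)$ coefficients. Bernstein's inequality $\|e'\|_\infty\le L\|e\|_\infty$ shows that $\|e\|_\infty$ is at most twice the maximum of $|e|$ over $7L$ equally spaced points of $\mathbb T$. At each point, the real and imaginary parts are centered Gaussians with variance at most $L\sigma^2/n$. A union bound over these $14L$ variables proves the claim. $\square$

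## E HARDNESS OF EXACT DISTILLATION

Use the variable $x=i(1-z)/(1+z)$, which maps $\mathbb D$ onto the upper half-plane. Norms are now suprema over $\mathbb R$. The class $\mathcal R_k$ becomes the set of rational functions of degree at most $k$ that are finite at infinity, have all poles in the open lower half-plane, and satisfy
$$
r=r^\flat,\qquad r^\flat(x):=\overline{r(-\bar x)} .
$$
All implicit constants in this appendix are absolute.

### E.1 Forcing a binary choice

Define
$$
\lambda_\pm=\pm1-i,\qquad c_\pm=2\mp2i,\qquad g_\pm(y)=\frac{c_\pm}{y-\lambda_\pm} .
$$
With $\Pi=(y-\lambda_+)(y-\lambda_-)$, direct calculation gives
$$
g_-(\bar\lambda_+)=1,\qquad g_+(\bar\lambda_-)=-1,\qquad \Gamma:=g_+-g_-=\frac{8-4iy}{\Pi}.
$$
For $l=1,\ldots,6$, put $u_l=(-1)^l\,i\,\Gamma(l)/|\Gamma(l)|$, and consider the inequalities
$$
\operatorname{Re}\{\bar u_l\,(g(l)-g_-(l))\}\le\theta,\qquad l=1,\ldots,6. \tag{8}
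$$
For $g=g_+$ and $g=g_-$, all six left sides are zero.

**Lemma 9 (Two possible residues).** *Let $g=c/Q$, where $Q=1$ or $Q=y-\lambda$ with $\operatorname{Im}\lambda<0$. If $g$ satisfies (8) and $\theta>0$ is below an absolute constant, then $Q\ne1$ and $c=c_\pm+O(\theta)$ for one choice of sign.*

*Proof.* Write $F^\dagger(y)=\overline{F(\bar y)}$. Put $J=1$ if $Q=1$, and $J=(1+|\lambda|^2)^{1/2}$ otherwise. The function
$$
N=\frac{QQ^\dagger\,\Pi\,\Pi^\dagger}{2i}\big\{\Gamma^\dagger(g-g_-)-\Gamma(g-g_-)^\dagger\big\}
$$
is a real polynomial of degree at most four. By (8), $(-1)^lN(l)\le O(\theta J^2)$ for each $l$. Its fifth difference vanishes:
$$
\sum_{l=1}^6\binom5{l-1}(-1)^lN(l)=0 .
$$
Hence $|N(l)|=O(\theta J^2)$ for each $l$, and interpolation gives $|N(\lambda_\pm)|=O(\theta J^2)$.

At $\lambda_+$, only the second term in the braces contributes to $N$. The braces are unchanged if $g_-$ is replaced by $g_+$, and after that replacement the same is true at $\lambda_-$. These two evaluations give
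$$
|Q(\lambda_+)|\,|c-Q(\bar\lambda_+)|=O(\theta J^2),\qquad
|Q(\lambda_-)|\,|c+Q(\bar\lambda_-)|=O(\theta J^2). \tag{9}
$$
If $Q=1$, then $c$ is close to both $1$ and $-1$, which is impossible.

If $Q=y-\lambda$, the numbers $c+Q(\bar\lambda_-)$ and $c-Q(\bar\lambda_+)$ differ by $2(i-\lambda)$. Since $\operatorname{Im}\lambda<0$, this has modulus at least $2J$, so one of the two numbers has modulus at least $J$.

Suppose $|c-Q(\bar\lambda_+)|\ge J$. The first bound in (9) gives $|\lambda-\lambda_+|=O(\theta J)$. For small $\theta$, this forces $J=O(1)$ and $\lambda=\lambda_++O(\theta)$. The second bound then gives $c=\lambda_+-\bar\lambda_-+O(\theta)=c_++O(\theta)$. The other case gives $c=c_-+O(\theta)$ in the same way. $\square$

### E.2 The reduction

*Proof of Theorem 7.* Partition asks whether positive integers $w_1,\ldots,w_n$ admit signs $\sigma_j\in\{\pm1\}$ with $\sum_j\sigma_jw_j=0$. It is NP-complete (Karp, 1972).

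*Step 1: the teacher.* Let $S=\sum_jw_j$. For a sufficiently small absolute rational constant $c_0>0$, set
$$
\kappa=c_0S^{-2},\qquad \epsilon=\kappa^6,\qquad \omega=\kappa^{17},\qquad T=1/\kappa,\qquad k=2n .
$$
Note that $nS\kappa\le c_0$.

A *test* $(x,u,t)$, with $x>0$ and $|u|=1$, stands for the inequality $\operatorname{Re}\{\bar u\,s(x)\}\le t$ on a function $s$. Use the $6n$ local tests
$$
\big(j+\epsilon w_jl,\ \ u_l,\ \ \operatorname{Re}\{\bar u_lg_-(l)\}+20\kappa\big),\qquad 1\le j\le n,\quad 1\le l\le6,
$$
and the four distant tests
$$
(T,1,\kappa),\qquad(T+1,-1,\kappa),\qquad(T+2,i,\kappa^7),\qquad(T+3,-i,\kappa^7).
$$
Index all tests as $(x_\nu,u_\nu,t_\nu)$, and define
$$
P_\nu(x)=-(1-\kappa t_\nu)\,u_\nu\,\frac{i\omega}{x-x_\nu+i\omega},\qquad f=\sum_\nu(P_\nu+P_\nu^\flat).
$$
The points $\pm x_\nu$ are at least $\epsilon$ apart. If $x\ge0$ and $x_\nu$ is the nearest test point, then
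$$
f(x)=P_\nu(x)+O(n\omega/\epsilon)=P_\nu(x)+O(\kappa^{10}). \tag{10}
$$
In particular, $\|f\|_\infty\le2$.

Both directions of the reduction involve functions of the form
$$
s(x)=d+\sum_{j=1}^n\Big(\frac{e_j}{x-\lambda_j}-\frac{\bar e_j}{x+\bar\lambda_j}\Big),\qquad d\in\mathbb R,\quad|\lambda_j-j|\le1 . \tag{11}
$$
Suppose $e_j=\epsilon w_j\{c_{\sigma_j}+O(\kappa)\}$. For $T\le x\le T+3$, each reciprocal denominator in (11) equals $\kappa\{1+O(n\kappa)\}$. Since $c_\sigma-\bar c_\sigma=-4i\sigma$,
$$
s(x)=d-4i\kappa^7\sum_j\sigma_jw_j+O(c_0\kappa^7). \tag{12}
$$

*Step 2: a partition gives $E_k(f)\le1+O(\kappa^{10})$.* Given balanced signs, put
$$
s_0(x)=\sum_jg_{\sigma_j}\Big(\frac{x-j}{\epsilon w_j}\Big),\qquad s=s_0+s_0^\flat\in\mathcal R_k .
$$
On $\mathbb R$, the term with the nearest center has modulus at most $2\sqrt2$, and the others total $O(\epsilon S)$. Hence $\|s\|_\infty\le3$, and similarly $\|s'\|_\infty=O(1/\epsilon)$. Every test holds with the margin
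$$
t_\nu-\operatorname{Re}\{\bar u_\nu s(x_\nu)\}\ge2\kappa|s(x_\nu)|^2 . \tag{13}
$$
For a local test, the left side is $20\kappa+O(\epsilon S)\ge18\kappa$. For a distant test, (13) follows from (12) with $d=0$.

By symmetry, it suffices to bound $|f-\kappa s|$ for $x\ge0$. Let $x_\nu$ be the nearest test point. If $|x-x_\nu|\ge2\omega$, then $|P_\nu(x)|\le1/2$, and (10) gives $|f(x)-\kappa s(x)|<1$.

Otherwise $s(x)=s(x_\nu)+O(\omega/\epsilon)$. The value $P_\nu(x)$ lies on the circle with center $-Ru_\nu$ and radius $R=(1-\kappa t_\nu)/2\ge1/4$. Therefore
$$
\begin{aligned}
|P_\nu(x)-\kappa s(x_\nu)|
&\le R+|Ru_\nu+\kappa s(x_\nu)|\\
&\le2R+\kappa\operatorname{Re}\{\bar u_\nu s(x_\nu)\}+2\kappa^2|s(x_\nu)|^2\le1,
\end{aligned}
$$
by concavity of the square root and (13). Together with (10), this proves $\|f-\kappa s\|_\infty\le1+O(\kappa^{10})$.

*Step 3: a good student has one pole near each integer.* Suppose $s\in\mathcal R_k$ satisfies $\|f-\kappa s\|_\infty\le1+\kappa^9$. Then $\|s\|_\infty\le4/\kappa$. Evaluating $\operatorname{Re}\{\bar u_\nu(\kappa s-f)\}$ at $x_\nu$ and using (10) gives
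$$
\operatorname{Re}\{\bar u_\nu s(x_\nu)\}\le t_\nu+2\kappa^8\qquad\text{for all }\nu. \tag{14}
$$
For complex $x$,
$$
|s(x)|\le\|s\|_\infty\prod_\lambda\Big(1+\frac{2|\operatorname{Im}x|}{|x-\lambda|}\Big), \tag{15}
$$
where $\lambda$ runs over the poles of $s$ with multiplicity. In the upper half-plane, this is the maximum principle. In the lower half-plane, apply that principle to $s(x)\prod_\lambda(x-\lambda)/(x-\bar\lambda)$ and use $|x-\bar\lambda|\le|x-\lambda|+2|\operatorname{Im}x|$.

Suppose that no pole lies within $\kappa^3$ of some $j\in\{1,\ldots,n\}$. By (15), $|s|=O(1/\kappa)$ on the disk of radius $\kappa^3/(4k)$ about $j$. At the six corresponding test points, Cauchy's estimate gives
$$
|s(x_\nu)-s(j)|=O(k\epsilon S/\kappa^4)=O(\kappa).
$$
By (14), the constant $s(j)$ then satisfies (8) with $\theta=O(\kappa)$. This contradicts Lemma 9.

Thus each $j$ has a pole $\lambda_j$ within distance $\kappa^3$. These poles and their mirror images exhaust the budget $k=2n$, so $s$ has the form (11).

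*Step 4: the residues encode a partition.* On the circle $|x-j|=2\kappa^3$, (15) gives $|s|=O(1/\kappa)$. Integrating around it shows that $|e_j|=O(\kappa^2)$. The first two distant tests now imply $d=O(\kappa)$. At the six test points near $j$, we therefore have
$$
s(x)=\frac{e_j}{x-\lambda_j}+O(\kappa).
$$
Apply Lemma 9 in the variable $y=(x-j)/(\epsilon w_j)$, with $\theta=O(\kappa)$. It gives signs $\sigma_j$ such that $e_j=\epsilon w_j\{c_{\sigma_j}+O(\kappa)\}$.

By (12) and (14), the last two distant tests imply
$$
4\Big|\sum_j\sigma_jw_j\Big|\le1+O(c_0).
$$
The sum is an integer, so it is zero. Consequently, $E_k(f)\ge1+\kappa^9$ whenever no partition exists.

*Step 5: encoding length.* Round the real and imaginary parts of each coefficient $(1-\kappa t_\nu)u_\nu$ to within $\kappa^{12}$, and define the mirror terms from the rounded values. This changes $f$, and hence $E_k(f)$, by $O(\kappa^{11})$. In the variable $z$, the rounded teacher has rational coefficients of polynomial length, no poles in $\overline{\mathbb D}$, and derivative $O(nT^2/\omega)$. We may therefore take $M=\kappa^{-21}$.

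For small $c_0$, the two cases satisfy
$$
E_k(f)\le1+\kappa^9/8\qquad\text{and}\qquad E_k(f)\ge1+7\kappa^9/8,
$$
respectively. Accuracy $\eta=\kappa^9/4$ distinguishes them and has $O(\log S)$ bits. A model with error at most $E_k(f)+\eta$ also distinguishes them, because root isolation compares its error with $1+\kappa^9/2$ in polynomial time. $\square$
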